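\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\Ex}{\mathcal E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\large\bf Optimal Gaussian graphical model selection\\ without unbiasedness and without sparsity}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent
{\bf Abstract.} The graph of a $p$-dimensional Gaussian vector is classically selected from $n>p$ observations by testing all partial correlations. For additive losses this procedure is known to be optimal among unbiased procedures. We determine what can be achieved by arbitrary procedures. The graph and the spectrum of the covariance matrix are unrestricted; we only require nonzero partial correlations to have modulus at least $\kappa$. Let $p\to\infty$, $\kappa\to0$ and $\nu=\min(p,\kappa^{-2})$. We prove that the necessary and sufficient sample size is given by
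$$
n-p=(2+o(1))\,\kappa^{-2}\bigl(\sqrt{\log p^2}+\sqrt{\log H}\bigr)^2 .
$$
Here $H=p^2$ if an unbiased procedure must make the expected number of errors small, $H=p\nu$ if any procedure may be used for this purpose, and $H=\nu^2$ if the graph must be correct with high probability. We also find the exact exponents of the three minimax risks above these thresholds. In particular, the partial correlation procedure attains the optimal exponent for additive losses if and only if $n-p\ge p^{1-o(1)}$. In the remaining cases we construct new procedures which attain the optimal exponents.

\section{Introduction}

A Gaussian graphical model joins two coordinates of a Gaussian vector by an edge when they are dependent given all the other coordinates. In the Gaussian graphical model selection (GGMS) problem this graph has to be found from $n$ observations of the $p$-dimensional vector. For $n>p$ the classical solution is to test every partial correlation \cite{DP04}, \cite{DP07}. Kalyagin, Koldanov, Koldanov and Pardalos \cite{KKKP} evaluated procedures by a weighted sum of the expected numbers of false inclusions (Type I errors) and false exclusions (Type II errors). Using the theory of Lehmann \cite{Leh}, they proved that the classical solution, denoted $\delta^{ou}$, is optimal among unbiased procedures. They did not restrict the graph or the covariance matrix. Their theorem leaves open how well one can do in this model when all procedures are allowed.

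Optimality among all procedures has mainly been studied for sparse graphs, and up to unspecified constant factors \cite{WWR}, \cite{RSZZ}, \cite{MVL}. For the unrestricted model the closest result known to us is due to Wasserman, Kolar and Rinaldo \cite{WKR}. It gives a lower bound of order $(n-p)^{-1/2}$ for the width of a confidence interval for one partial correlation. Sharp selection boundaries are known in simpler models \cite{GJWY}, \cite{BNST}. For instance, selection of $s$ signals among $N$ independent normal observations of unit variance has the boundary $\sqrt{2\log(N-s)}+\sqrt{2\log s}$ \cite{BNST}. Gao and Stoev \cite{GS} pointed out that under strong dependence the expected number of errors may say little about the probability of exact recovery.

In this paper we find the sharp boundaries for the unrestricted GGMS problem. Put $d=n-p$. Suppose that $d/\log p\to\infty$, that $\min(d,p)=p^{\tau+o(1)}$, and that all nonzero partial correlations have modulus at least $\beta\sqrt{(\log p)/d}$. The critical values of $\beta$ are as follows.
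\begin{center}
\begin{tabular}{lll}
Criterion & Procedures & Critical $\beta$\\ \hline
expected number of errors & unbiased & $4$\\
expected number of errors & all & $2+\sqrt{2+2\tau}$\\
probability of a wrong graph & all & $2+2\sqrt\tau$
\end{tabular}
\end{center}
The first line is what the sequence model suggests, since there can be of order $p^2$ edges and of order $p^2$ non-edges. The other two lines show that this suggestion is wrong whenever $\tau<1$. Unbiasedness then costs a power of $p$ in the risk, and the two criteria have different boundaries. For $\tau=0$, exact recovery needs only one quarter of the excess sample size $n-p$ given by the Bonferroni bound.

The proofs rest on three observations. First, a regression problem of dimension $o(d)$ with about $d$ observations can be hidden inside the GGMS problem with $n$ observations. This gives the lower bounds. Second, a pair of vertices which both have many non-neighbours can be tested more accurately than by its partial correlation, even if the non-neighbours are unknown. Third, the null space of slightly fewer than $p$ observations contains a Johnson--Lindenstrauss image of the precision matrix. It confines the graph to a short list, to which the halving algorithm of online learning \cite{Lit} can be applied.

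Section \ref{s2} fixes the model and collects the probabilistic tools. Section \ref{s3} introduces the risks and evaluates the unbiased procedures. Section \ref{s4} proves the lower bounds. Section \ref{s5} constructs the new tests for individual hypotheses. Section \ref{s6} presents the two optimal procedures and the main result, Theorem \ref{main}. Section \ref{s7} lists the questions that remain.

\section{Problem statement}\label{s2}

We observe $n>p$ independent vectors from $N_p(\mu,\Sigma)$, where $\Sigma$ is positive definite. Put $\theta=(\mu,\Sigma)$ and $K=\Sigma^{-1}$. The partial correlations are $\rho^{i,j}=-K_{ij}/\sqrt{K_{ii}K_{jj}}$. The graph $G(\theta)$ has an edge $(i,j)$ if and only if the hypothesis $h_{i,j}:\rho^{i,j}=0$ is false. The parameter set is
$$
\Omega_\kappa=\{\theta:\ \rho^{i,j}=0\ \mbox{ or }\ |\rho^{i,j}|\ge\kappa\ \mbox{ for all } i\ne j\}.
$$
The number $\kappa$ is known. All limits are taken as $p\to\infty$, under the conditions
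\begin{equation}\label{regime}
d=n-p,\qquad u=\sqrt{\frac{\log p}{d}}\to0,\qquad \frac{\log\min(d,p)}{\log p}\to\tau\in[0,1],\qquad \kappa=\beta u,
\end{equation}
where $\beta>0$ is fixed. All estimates are uniform in $\theta\in\Omega_\kappa$. We call a probability {\em negligible} if it is $O(p^{-c})$ for every $c$. Examples are $e^{-cd}$ and $e^{-c\log^{3/2}p}$ with $c>0$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\succeq$ for the positive semidefinite order and $\Phi$ for the standard normal distribution function. The Wishart law with $N$ degrees of freedom is $\mathcal W_k(N,\Gamma)$. The following facts are standard.

\begin{itemize}
\item[(F1)] Let $U\sim\mathcal W_k(N,\Gamma)$ with $N\ge k$. If $F$ is a $k\times l$ matrix of rank $l$, then $(F^TU^{-1}F)^{-1}\sim\mathcal W_l(N-k+l,(F^T\Gamma^{-1}F)^{-1})$ \cite[Theorem 3.2.11]{Mui}. If $\Gamma=I$, then with probability at least $1-2e^{-y^2/2}$ the square roots of all eigenvalues of $U$ are within $\sqrt k+y$ of $\sqrt N$ \cite{DS}.
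\item[(F2)] A Gaussian vector $Z\in\mathbb R^L$ with covariance $\Gamma$ and any mean satisfies $P(|Z|^2\le\tr\Gamma-2\|\Gamma\|\sqrt{Ly})\le e^{-y}$. For zero mean this follows from \cite[Lemma 1]{LM}, and a nonzero mean can only decrease the probability \cite{And55}.
\item[(F3)] If a set has standard Gaussian measure $\Phi(x)$, then its open $y$-neighbourhood has measure at least $\Phi(x+y)$ \cite{Bor}.
\end{itemize}

The sample partial correlation $r^{i,j}$ is the correlation coefficient of a $2\times2$ Wishart matrix with $d+1$ degrees of freedom and population correlation $\rho^{i,j}$ \cite{And}. We need its moderate deviations.

\begin{lem}\label{tails}
Let $(d+1)\hat\Lambda\sim\mathcal W_2(d+1,\Lambda)$, and let $r$ and $\rho$ be the correlation coefficients of $\hat\Lambda$ and $\Lambda$. For fixed $t>0$, uniformly in $\Lambda$:
\begin{itemize}
\item[(a)] $P(|r-\rho|\ge tu)\le p^{-t^2/2+o(1)}$;
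\item[(b)] for any test of $\rho=0$ against $\rho=-\kappa$ based on $r$, the sum of the two error probabilities is at least $p^{-\beta^2/8+o(1)}$;
\item[(c)] $P(\|\Lambda^{-1/2}\hat\Lambda\Lambda^{-1/2}-I\|\ge tu)\le p^{-t^2/4+o(1)}$.
\end{itemize}
\end{lem}

\pf Write $\rho=\tanh z$ and $r=\tanh(z+y)$. By Hotelling's formula for the density of $r$ (\cite{Hot}, see also \cite[Section 4.2]{And}), the density of $y$ is
$$
(1+O(1/d))\sqrt{\frac d{2\pi}}\left(\frac{\cosh(z+y)}{\cosh z}\right)^{1/2}(\cosh y)^{-d-1/2}.
$$
The factor containing $z$ lies between $e^{-|y|/2}$ and $e^{|y|/2}$. Since $|r-\rho|\le|y|$, the probability in (a) is at most a constant times
$$
\sqrt d\int_{tu}^\infty(\cosh y)^{-d}dy\le\frac{(\cosh tu)^{-d}}{\sqrt d\,\tanh tu}=p^{-t^2/2+o(1)} .
$$
For (b), take the interval of length $d^{-1/2}=o(\kappa)$ centred halfway between the two values of $z$. On it both densities of $z+y$ are at least $\sqrt d\,p^{-\beta^2/8+o(1)}$.

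For (c) let $\Lambda=I$. For each unit vector $x$, the Chernoff bound for $\chi^2_{d+1}$ gives $P(|x^T\hat\Lambda x-1|\ge tu)\le p^{-t^2/4+o(1)}$. The maximum over a sufficiently fine fixed finite set of unit vectors approximates the norm within any prescribed factor. \epf

\section{Multiple decision approach}\label{s3}

A multiple decision procedure $\delta$ maps the sample to a graph, possibly with randomization. Equivalently, it is a family of tests $\varphi_{i,j}$ of the hypotheses $h_{i,j}$, each of which may use the whole sample. Let $Y_I$ and $Y_{II}$ be the numbers of unordered pairs that are falsely included and falsely excluded. We consider the additive loss and the zero-one loss, with minimax risks
$$
R_{add}=\inf_\delta\sup_{\theta\in\Omega_\kappa}E_\theta[Y_I+Y_{II}],\qquad
R_{01}=\inf_\delta\sup_{\theta\in\Omega_\kappa}P_\theta(\delta\ne G(\theta)).
$$
Fixed weights $1-\alpha$ and $\alpha$ on the two kinds of errors, as in \cite{KKKP}, would change $R_{add}$ only by a bounded factor.

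We call $\delta$ {\em unbiased} if each $\varphi_{i,j}$ is an unbiased test of $h_{i,j}$, in the full Gaussian model, at some level $\alpha_{i,j}\in(0,1)$. By the proof of Theorem 2 in \cite{KKKP}, these are the procedures that are $w$-unbiased for some additive loss $w$ with positive weights. Let $R_{unb}$ be defined like $R_{add}$, with the infimum restricted to unbiased procedures. Then $R_{01}\le R_{add}\le R_{unb}$.

All three risks will be described by one function. For $\gamma\ge0$ put
\begin{equation}\label{tpm}
t_\pm=\frac\beta2\pm\frac\gamma\beta,\qquad
\Ex(\beta,\gamma)=2-\frac{t_+^2}2=2-\gamma-\frac{t_-^2}2 .
\end{equation}
Note that $t_++t_-=\beta$. The thresholds $t_\pm$ balance $p^2$ opportunities for one kind of error against $p^{2-\gamma}$ opportunities for the other, as in the sequence model \cite{BNST}.

\begin{teo}\label{unb}
For every $\beta>0$ one has $R_{unb}=p^{\Ex(\beta,0)+o(1)}$. This exponent is attained by the procedure $\delta^{ou}$ which includes $(i,j)$ when $|r^{i,j}|>\kappa/2$.
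\end{teo}

\pf The upper bound follows from Lemma \ref{tails}(a). For the lower bound take $K_0=I$ and $K_1=(1-\kappa)I+\kappa\mathbf 1\mathbf 1^T$. All partial correlations are $0$ for $K_0$ and $-\kappa$ for $K_1$. By continuity, an unbiased test $\varphi_{i,j}$ has rejection probability exactly $\alpha_{i,j}$ at $K_0$. Its power at $K_1$ is at most that of the partial correlation test of the same level, because the latter is uniformly most powerful unbiased \cite{KKKP2}. By Lemma \ref{tails}(b), the sum of the risks at $K_0$ and $K_1$ is at least $\binom p2p^{-\beta^2/8+o(1)}$. \epf

\section{Lower bounds for arbitrary procedures}\label{s4}

We first show that the GGMS problem contains a Gaussian matrix model with noise level $d^{-1/2}$. The nuisance regression coefficients will receive a diffuse prior, as in arguments of Hunt--Stein type. The point that needs care is that the zeros of the precision matrix must remain exact.

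Split the vertices into two sets $A$ and $B$. Let $V=(v_a)_{a\in A}$ and $W=(w_b)_{b\in B}$ be matrices with unit columns $v_a\in\mathbb R^k$ and $w_b\in\mathbb R^l$. Assume that $l\le|B|$, $k+l\le p$ and $k+l=o(d)$. For a $k\times l$ matrix $C$, let $K(C)$ be the matrix of the quadratic form
$$
|Vx_A|^2+|Wx_B-C^TVx_A|^2 ,
$$
and let $G(C)$ be the graph of its nonzero off-diagonal entries. We call $C$ {\em regular} if the following conditions hold.
\begin{itemize}
\item[(R1)] All non-edges of $G(C)$ lie in $A\times B$, and on the edges $|K_{ij}(C)|>\kappa\sqrt{K_{ii}(C)K_{jj}(C)}$.
\item[(R2)] Let $V'=(v_a')$ and $W'=(w_b')$ have columns in $\mathbb R^l$. For $(V',W')$ near $(0,W)$ there is a matrix $C'$, continuous in $(V',W')$ and equal to $C$ at $(0,W)$, such that $(v_a'-C'^Tv_a)^Tw_b'=0$ for every non-edge $(a,b)$ of $G(C)$.
\end{itemize}

\begin{lem}\label{embed}
There is $\sigma=(1+o(1))d^{-1/2}$ with the following property. Take any nonnegative loss on pairs of graphs and any prior on a finite set of regular matrices. Then the minimax risk over $\Omega_\kappa$ is at least $1-o(1)$ times the Bayes risk of selecting $G(C)$ from $C+\sigma Z$, where $Z$ has independent standard normal entries.
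\end{lem}

\pf Fix $p$ and $n$. Choose $J\subset B$ with $|J|=l$, and let $R$ be the set of the other $p-l$ vertices. Let $V_0=(V,0)$ and $W_0=(0,W_{B\setminus J})$, with columns indexed by $R$. The singular value decomposition gives a $k\times(p-l)$ matrix $O$ with orthonormal rows such that $V_0^TO=(V_0^TV_0)^{1/2}$. For $\varepsilon>0$ put $D=V_0^TO+\varepsilon I$. This matrix is positive definite, it is block diagonal with respect to $A$ and $B\setminus J$, and $\|D^{-1}V_0^T\|\le1$.

Let $\zeta>0$, and fix an invertible matrix $W_J'$ within distance $\zeta$ of $W_J$. Let $\Xi$ be a $(p-l)\times l$ matrix, independent of $C$, with independent entries uniform on $[-\zeta,\zeta]$. Regard its rows $\Xi_i$ as vectors, and put $v_a'=\Xi_a$ for $a\in A$ and $w_b'=w_b+\Xi_b$ for $b\in B\setminus J$. With $C'$ from (R2), consider the centred Gaussian law whose precision matrix has the quadratic form
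$$
|Dx_R|^2+|W'x_B+V'x_A-C'^TVx_A|^2 .
$$
This form is positive definite. Its matrix vanishes on the non-edges of $G(C)$ by (R2), and it tends to $K(C)$ as $\varepsilon,\zeta\to0$. By (R1), for small $\varepsilon$ and $\zeta$ the law belongs to $\Omega_\kappa$ and has graph $G(C)$. We have thus defined a prior on $\Omega_\kappa$.

Let $X$ be the $n\times p$ sample matrix. Then $Z_1=X_RD$ is a standard Gaussian matrix and
$$
X_JW_J'^T=X_R\Theta+Z_2,\qquad \Theta=V_0^TC'-W_0^T-\Xi ,
$$
where $Z_2$ is an independent standard Gaussian matrix. Replacing $C'$ by $C$ changes the conditional mean by $Z_1D^{-1}V_0^T(C'-C)$. The Kullback--Leibler divergence caused by this change is at most $n\|C'-C\|_F^2/2$. It tends to zero with $\zeta$, uniformly in $\varepsilon$.

After this replacement, the sample is a function of $Z_1$, the regression residuals and the least squares estimate
$$
\hat\Theta=\Theta+DN=V_0^T(C+ON)-W_0^T-(\Xi-\varepsilon N),
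$$
where $N=(Z_1^TZ_1)^{-1}Z_1^TZ_2$. Given $Z_1$, the residuals are independent of $N$ and their law does not involve $C$. For fixed $\zeta$ and $\varepsilon\to0$, the law of $(Z_1,Z_2,\Xi-\varepsilon N)$ tends in total variation to that of $(Z_1,Z_2,\Xi)$. Hence, up to an arbitrarily small error in total variation, the sample can be simulated from $(Z_1,C+ON)$ without knowing $C$. The loss is bounded for fixed $p$. Therefore the minimax risk is at least the Bayes risk based on $(Z_1,C+ON)$.

Given $Z_1$, the columns of $ON$ are independent $N(0,T^{-1})$ vectors, where $T=(O(Z_1^TZ_1)^{-1}O^T)^{-1}$. By (F1), $T\sim\mathcal W_k(d+k+l,I)$. Put $\sigma^{-1}=\sqrt{d+k+l}+\sqrt k+d^{1/4}$. Then $T^{-1}\succeq\sigma^2I$ with probability $1-o(1)$. On this event $C+ON$ can be simulated from $C+\sigma Z$ by adding independent noise. \epf

\begin{teo}\label{lower}
If $\beta^2>8$, then $R_{add}\ge p^{\Ex(\beta,1-\tau)+o(1)}$. If $\beta>2+2\sqrt\tau$, then $R_{01}\ge p^{\Ex(\beta,2-2\tau)+o(1)}$. If $\beta<2+2\sqrt\tau$, then $R_{01}\to1$.
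\end{teo}

\pf Fix a small $\eta>0$ and put
$$
\kappa'=\frac{\kappa}{1-\eta},\quad
g=\Bigl\lceil\frac{\min(d,p)}{\log^2p}\Bigr\rceil,\quad
q=\Bigl\lfloor\frac p{2g}\Bigr\rfloor,\quad
k=1+g\lceil24\eta^{-2}\log p\rceil .
$$
Then $g=p^{\tau+o(1)}$, $q=p^{1-\tau+o(1)}$, $k=o(\min(d,p))$ and $g\kappa^2\to0$.

Decompose $\mathbb R^k$ orthogonally into the line of a unit vector $e$ and $g$ subspaces of equal dimension. Each subspace contains $q$ unit vectors whose pairwise inner products have modulus at most $\eta/2$; normalized random sign vectors have this property by Hoeffding's inequality. Let $A$ consist of $g$ groups of $q$ vertices, one group for each subspace, and denote the corresponding vectors by $\psi_a$. Put
$$
v_a=\sqrt\eta\,e+\sqrt{1-\eta}\,\psi_a .
$$
Then $v_a^Tv_{a'}\ge\eta/2$ for all $a,a'$. The set $B$ consists of the remaining vertices, so $|B|\ge p/2$.

{\em The family for the additive loss.} Take $l=1$ and $w_b=1$ for all $b$. A {\em block} is a group of $A$. For a set $S\subset A$ with at most one element in each block, put
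$$
C=\kappa'\Bigl(\frac e{\sqrt\eta}-\frac1{\sqrt{1-\eta}}\sum_{a'\in S}\psi_{a'}\Bigr).
$$
Then $v_a^TCw_b=\kappa'(1-\sum_{a'\in S}\psi_a^T\psi_{a'})$. This is zero on $S\times B$ and at least $\kappa'(1-\eta/2)$ elsewhere.

{\em The family for the zero-one loss.} Take $l=k$. Let $gq$ vertices of $B$ form a copy of $A$, with the same groups and with $w_b=\sqrt\eta\,e+\sqrt{1-\eta}\,\psi_b$. For the other vertices of $B$ put $w_b=e$. A {\em block} is now the product of a group of $A$ and a group of $B$. For a set $S$ of pairs with at most one element in each block, put
$$
C=\kappa'\Bigl(\frac{ee^T}\eta-\frac1{1-\eta}\sum_{(a',b')\in S}\psi_{a'}\psi_{b'}^T\Bigr).
$$
For $b$ in the copy of $A$ we have $v_a^TCw_b=\kappa'(1-\sum_{(a',b')\in S}\psi_a^T\psi_{a'}\,\psi_b^T\psi_{b'})$. For the other $b$ the value is $\kappa'/\sqrt\eta$. So it is zero on $S$ and at least $\kappa'(1-\eta/2)$ elsewhere.

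{\em Regularity.} In both families $v_a$ has a component in only one of the $g$ subspaces. Hence $|C^Tv_a|^2=O(g\kappa^2)=o(1)$, and $K_{aa'}(C)=v_a^Tv_{a'}+o(1)$. Also $K_{bb'}(C)=w_b^Tw_{b'}\ge\eta/2$ and $K_{ab}(C)=-v_a^TCw_b$. This gives (R1) for large $p$.

For (R2) in the first family, seek $C'=C+\sum_{a\in S}c_a\psi_a$ with $v_a^TC'=v_a'$ for $a\in S$. The matrix of this linear system is $\sqrt{1-\eta}\,I$. In the second family, seek $C'=C+\sum_{(a,b)\in S}c_{ab}\psi_a\psi_b^T$. At $W'=W$ the matrix of the system is $(1-\eta)I$, so it is invertible nearby. This gives (R2).

{\em One block.} Let $Q$ be the size of a block. Then $Q=p^{\gamma+o(1)}$, with $\gamma=1-\tau$ in the first family and $\gamma=2-2\tau$ in the second. Give the blocks independent labels. With probability $\pi=1/\log p$ the label is $0$, and the block contains no element of $S$. Otherwise the label is a uniformly chosen element $j\in\{1,\dots,Q\}$ of the block, and this element is put into $S$.

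Different blocks affect mutually orthogonal components of $C+\sigma Z$, so they give independent experiments. In one block, the law $P_j$ for $j\ne0$ is obtained from $P_0$ by a shift of $x=(\beta'+o(1))\sqrt{\log p}$ standard deviations. Here $\beta'$ is $\beta(1-\eta)^{-3/2}$ in the first family and $\beta(1-\eta)^{-2}$ in the second.

Let $D_j$ be the event that the Bayes rule reports the label $j$. These events are disjoint, so the error probability of this rule is
$$
\varepsilon_*=\sum_{j=1}^Q\Bigl[\pi P_0(D_j)+\frac{1-\pi}Q(1-P_j(D_j))\Bigr].
$$
Applying the Neyman--Pearson lemma to each term, we get
\begin{equation}\label{block}
\varepsilon_*\ge(1-\pi)\,\Phi\Bigl(-\frac x2+\frac1x\log\frac{Q\pi}{1-\pi}\Bigr)
=(1-\pi)\,\Phi\bigl(-(t'+o(1))\sqrt{\log p}\bigr),
\end{equation}
where $t'=\beta'/2-\gamma/\beta'$. As $\eta\to0$, we have $t'\to t_-$.

{\em Conclusion.} Consider the first family. For each $b\in B$ and each block, the edges between $b$ and this block determine its label. So the Bayes risk is at least $|B|\,g\,\varepsilon_*$. If $\beta^2>8$, then $t'>0$, and this is at least $p^{2-\gamma-t'^2/2+o(1)}$.

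In the second family the graph determines all $g^2$ labels, so the Bayes risk is
$$
1-(1-\varepsilon_*)^{g^2}\ge\tfrac12\min(1,g^2\varepsilon_*).
$$
Here $t_-$ increases with $\beta$ and equals $2\sqrt\tau$ at $\beta=2+2\sqrt\tau$. Above this value the bound is at least $p^{2-\gamma-t'^2/2+o(1)}$. Below it, $t'<2\sqrt\tau$ for small $\eta$. Then (\ref{block}) gives $g^2\varepsilon_*\to\infty$ if $\tau>0$, and $\varepsilon_*\to1$ if $\tau=0$. In both cases the Bayes risk tends to one.

It remains to apply Lemma \ref{embed}, let $\eta\to0$ and use (\ref{tpm}). \epf

\section{Tests for individual hypotheses}\label{s5}

From now on $X$ denotes the $(n-1)\times p$ matrix with independent $N(0,\Sigma)$ rows obtained from the sample by the Helmert transformation. Its columns are $X_1,\dots,X_p$. In this section $\tau<1$ and $\beta^2>8$. Put
$$
L=\lceil d\log p\rceil,\qquad s=\lceil L\log p\rceil,\qquad \lambda=\sqrt{\log p}.
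$$
Both $L$ and $s$ are $p^{\tau+o(1)}=o(p)$.

Fix a pair $(a,b)$ and let $R$ be the set of the other vertices. Let $\Lambda$ be the conditional covariance matrix of the coordinates $a,b$ given the coordinates in $R$. Its correlation coefficient is $\rho^{a,b}$. Let $\hat\Lambda$ be the Gram matrix of the residuals of $X_a,X_b$ on $X_R$, divided by $d+1$. Then $(d+1)\hat\Lambda\sim\mathcal W_2(d+1,\Lambda)$. Denote the diagonal entries of $\hat\Lambda$ by $\hat\sigma_a^2$ and $\hat\sigma_b^2$.

The idea of the test is as follows. Non-neighbours of $a$ and $b$ can be dropped from the two regressions, and this yields a second, much more accurate estimate $M$ of $\Lambda$. If the non-neighbours are guessed wrongly, $M$ acquires a bias, but the bias is essentially positive semidefinite. When $|\rho^{a,b}|\ge\kappa$, a diagonal matrix which dominates $\Lambda$ must exceed it by a factor of about $1+2\kappa$ in some direction. Comparison with $\hat\Lambda$ detects this excess. The test is built in three steps.

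{\em Frames.} For $c\in R$ let $n_c$ be the normalized residual of $X_c$ on $X_{R\setminus\{c\}}$. For $T\subset R$ let $U_T$ be the span of the $n_c$ with $c\in T$, and let $P_T$ be the orthogonal projector onto it. Thus $U_R$ is the column space of $X_R$, and $U_T$ is the orthogonal complement in $U_R$ of the columns of $X_{R\setminus T}$.

Fix $J\subset R$ with $|J|=L$, and let the columns of $O$ be an orthonormal basis of $U_J$. Call $T$ {\em usable} if $\|P_TO-O\|\le8/\lambda$. For usable $T$ put $O_T=P_TO(O^TP_TO)^{-1/2}$. The columns of $O_T$ are orthonormal and lie in $U_T$, and $\|O_T-O\|\le16/\lambda$. All these objects are functions of $X_R$.

{\em Candidate sets.} Fix $\Delta>0$ with $\sqrt2+4\Delta\le\beta/2$. Let $\mathcal H$ be the set of all sums of at most $\lceil\beta^2/\Delta^2\rceil$ terms of the form $\pm\Delta\lambda n_c$. Its size is $p^{O(1)}$. Say that $h\in\mathcal H$ {\em assigns} the set $T\subset R$ to the vertex $a$ if
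$$
|n_c^T(X_a/\hat\sigma_a-h)|\quad
\begin{cases}\le(\beta/2-\Delta)\lambda&\mbox{for all }c\in T,\\ \ge(\beta/2+\Delta)\lambda&\mbox{for all }c\in R\setminus T.\end{cases}
$$
Each $h$ assigns at most one set. A {\em candidate} for $a$ is a usable set assigned to $a$ by some $h\in\mathcal H$. Candidates for $b$ are defined in the same way.

{\em Decision.} For usable sets $T,T'$ put $z_a=O_T^TX_a$ and $z_b=O_{T'}^TX_b$. Let $M$ be the Gram matrix of $z_a,z_b$, divided by $L$. The test $\varphi^*_{a,b}$ accepts $h_{a,b}$ if, for some candidate $T$ for $a$ and some candidate $T'$ for $b$,
\begin{equation}\label{accept}
|M_{12}|\le\frac{\kappa}{40}\,\hat\sigma_a\hat\sigma_b\qquad\mbox{and}\qquad\hat\Lambda\succeq(1-\kappa)M .
\end{equation}
Otherwise it rejects.

The analysis needs two lemmas. The second one is the reason why the same data may be used both to choose and to test the candidates.

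\begin{lem}\label{usable}
A nonrandom set $T\subset R$ with $|T|\ge s$ is usable, except with negligible probability.
\end{lem}

\pf Let $\Pi_1$ and $\Pi_2$ be the projectors onto the orthogonal complements of the columns of $X_{R\setminus J}$ and of $X_{R\setminus(J\cup T)}$. A unit vector $w\in U_J$ satisfies $\Pi_1w=\Pi_2w=w$. Its distance from $U_T$ is the length of its projection onto the column space of $X_{R\setminus T}$. This equals the length of its projection onto the column space of $\Pi_2X_{J\setminus T}$. Since $w^T\Pi_2X_Jx=w^T\Pi_1X_Jx$, we get
$$
\|P_TO-O\|\le\sup_{x\ne0}\frac{|\Pi_1X_Jx|}{|\Pi_2X_Jx|}.
$$
The matrices $X_J^T\Pi_1X_J$ and $X_J^T\Pi_2X_J$ have the laws $\mathcal W_L(d+1+L,\Gamma_1)$ and $\mathcal W_L(d+1+|J\cup T|,\Gamma_2)$. Here $\Gamma_1,\Gamma_2$ are the conditional covariance matrices of the coordinates in $J$ given those in $R\setminus J$ and in $R\setminus(J\cup T)$, so $\Gamma_2\succeq\Gamma_1$. By (F1) with $y=\sqrt L$, except with probability $4e^{-L/2}$ the first matrix is at most $16L\Gamma_1$ and the second is at least $s\Gamma_2/4$. The supremum is then at most $8\sqrt{L/s}\le8/\lambda$. \epf

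\begin{lem}\label{sep}
Let $B_1,B_2,\dots$ be Borel sets at pairwise distance at least $2y>0$, each of standard Gaussian measure at most $\Phi(-x)$. Then their union has measure at most $e^{-xy+y^2/2}$.
\end{lem}

\pf Let $B_i$ have measure $\Phi(-x_i)$ with $x_i\ge x$. The open $y$-neighbourhoods of the $B_i$ are disjoint, so (F3) gives $\sum_i\Phi(y-x_i)\le1$. Moreover,
$$
\Phi(y-x_i)=\int_{x_i}^\infty e^{ty-y^2/2}\,d\Phi(t)\ge e^{xy-y^2/2}\Phi(-x_i).
$$
Summing over $i$ proves the claim. \epf

\begin{teo}\label{test}
Let $\tau<1$ and $\beta^2>8$.
\begin{itemize}
\item[(a)] If $|\rho^{a,b}|\ge\kappa$, then $\varphi^*_{a,b}$ accepts with probability $O(p^{-\beta^2/5})$.
\item[(b)] If $\theta\in\Omega_\kappa$, $\rho^{a,b}=0$, and each of $a,b$ has at least $s$ non-neighbours in $R$, then $\varphi^*_{a,b}$ rejects with probability $O(p^{-\beta^2/5})$.
\end{itemize}
\end{teo}

\pf The test is invariant under rescaling of the coordinates. So we may assume that $\Lambda$ has unit diagonal and that $K_{cc}=1$ for $c\in R$. By Lemma \ref{tails}(c), the event
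\begin{equation}\label{lam}
(1-0.9\kappa)\Lambda\preceq\hat\Lambda\preceq(1+0.9\kappa)\Lambda
\end{equation}
fails with probability at most $p^{-0.81\beta^2/4+o(1)}=O(p^{-\beta^2/5})$. On this event $\hat\sigma_a,\hat\sigma_b=1+o(1)$.

We condition on $X_R$ and on the residuals of $X_a,X_b$, and assume (\ref{lam}). The pair $(P_RX_a,P_RX_b)$ is then its regression mean plus a linear function of a standard Gaussian vector $\xi$. In any orthonormal basis of $U_R$ the noise has independent $N(0,\Lambda)$ rows.

(a) Let $\rho=\rho^{a,b}\ge\kappa$; the case of negative $\rho$ is symmetric. For fixed usable sets $T,T'$, the Gaussian vector $z_a+z_b$ has covariance
$$
\Gamma=2I+\rho\,(O_T^TO_{T'}+O_{T'}^TO_T).
$$
We have $\|O_T^TO_{T'}-I\|\le32/\lambda$. Hence $\|\Gamma\|\le4$ and $\tr\Gamma/L\ge2+2\kappa(1-o(1))$. Call the pair $(T,T')$ {\em bad} if
$$
|z_a+z_b|^2/L<2+1.95\kappa .
$$
By (F2), a fixed pair is bad with probability at most $e^{-cL\kappa^2}\le\Phi(-c'\log p)$, where $c,c'>0$ are constants.

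Fix $h,h'\in\mathcal H$. For usable $T,T'$, let $B_{T,T'}$ be the set of $\xi$ for which $h$ assigns $T$ to $a$, $h'$ assigns $T'$ to $b$, and $(T,T')$ is bad. The functions $n_c^TX_a/\hat\sigma_a$ and $n_c^TX_b/\hat\sigma_b$ are $2$-Lipschitz in $\xi$. To change an assigned set, one of them must change by at least $2\Delta\lambda$. Thus the sets $B_{T,T'}$ are at pairwise distance at least $\Delta\lambda$. By Lemma \ref{sep}, their union has probability at most $e^{-c''\log^{3/2}p}$ with $c''>0$. Summing over $h,h'$ shows that, except with negligible probability, no pair of candidates is bad.

Suppose that a pair which is not bad satisfies the second condition in (\ref{accept}). Apply this condition and (\ref{lam}) to the vector $(1,-1)$. We obtain
$$
\frac{|z_a-z_b|^2}L\le\frac{2(1-\rho)(1+0.9\kappa)}{1-\kappa}\le2+1.8\kappa .
$$
Therefore $4M_{12}=(|z_a+z_b|^2-|z_a-z_b|^2)/L\ge0.15\kappa$. The first condition in (\ref{accept}) requires $4M_{12}\le(0.1+o(1))\kappa$, so it fails. Hence the test rejects.

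(b) Now $\Lambda=I$, and the regression mean of $X_a$ is $m_a=\sum_{c\in R}\rho^{a,c}X_c$. Let $T$ and $T'$ be the sets of non-neighbours of $a$ and $b$ in $R$. By Lemma \ref{usable} we may assume that both are usable.

We have $n_c^Tm_a=\rho^{a,c}\,n_c^TX_c$. The variable $(n_c^TX_c)^2$ is a $\chi^2_{d+2}$ variable multiplied by the conditional variance of coordinate $c$ given $R\setminus\{c\}$. This variance is at least $1/K_{cc}=1$. So, after discarding an event of negligible probability determined by $X_R$,
\begin{equation}\label{means}
n_c^Tm_a=0\ \ (c\in T),\qquad |n_c^Tm_a|/\hat\sigma_a\ge(\beta-\Delta)\lambda\ \ (c\in R\setminus T).
\end{equation}

We show that $T$ is a candidate. Put $w=(P_RX_a-m_a)/\hat\sigma_a$ and
$$
\mathcal K=\{x\in U_R:\ |n_c^Tx|\le(\sqrt2+\Delta)\lambda\mbox{ for all }c\in R\}.
$$
By the union bound, $P(w\in\mathcal K)\ge1/2$ for large $p$. By (F3), except with probability $\Phi(-\beta\lambda\hat\sigma_a)\le p^{-\beta^2/3}$, there is $x\in\mathcal K$ with $|w-x|\le\beta\lambda$.

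We now use the perceptron argument \cite{Nov}. Start with $h=0$. While some $c$ has $|n_c^T(w-h)|>(\sqrt2+2\Delta)\lambda$, add $\pm\Delta\lambda n_c$ to $h$, with the sign of $n_c^T(w-h)$. Each step decreases $|w-h-x|^2$ by at least $\Delta^2\lambda^2$. So the process stops after at most $\beta^2/\Delta^2$ steps. It ends with an $h\in\mathcal H$ such that $|n_c^T(w-h)|\le(\sqrt2+2\Delta)\lambda$ for all $c$. By (\ref{means}) and the choice of $\Delta$, this $h$ assigns $T$ to $a$. In the same way, $T'$ is a candidate for $b$ except with probability $p^{-\beta^2/3}$.

The regression means of $X_a$ and $X_b$ are orthogonal to $U_T$ and $U_{T'}$ respectively. Hence $z_a,z_b$ are independent standard Gaussian vectors in $\mathbb R^L$. By (F1), $\|M-I\|\le\kappa/80$ except with negligible probability. Together with (\ref{lam}), this implies both conditions in (\ref{accept}). \epf

By Lemma \ref{tails}(b), no test based on $r^{a,b}$ can make both error probabilities smaller than $p^{-\beta^2/8+o(1)}$. The test $\varphi^*_{a,b}$ does so on the part of the null hypothesis described in (b).

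\section{Optimal multiple decision procedures}\label{s6}

We begin with the additive loss. Let $\tau<1$, and take $t_\pm$ from (\ref{tpm}) with $\gamma=1-\tau$. The procedure $\delta^{add}$ includes the edge $(a,b)$ if $|r^{a,b}|>t_-u$ and the test $\varphi^*_{a,b}$ rejects.

\begin{teo}\label{add}
If $\tau<1$ and $\beta^2>8$, then the procedure $\delta^{add}$ satisfies
$$
\sup_{\theta\in\Omega_\kappa}E_\theta[Y_I+Y_{II}]\le p^{\Ex(\beta,1-\tau)+o(1)} .
$$
\end{teo}

\pf A true edge is excluded only if $|r^{a,b}-\rho^{a,b}|\ge t_+u$ or $\varphi^*_{a,b}$ accepts. At most $ps$ non-edges have an endpoint with at most $s$ non-neighbours. Such a non-edge is included only if $|r^{a,b}|>t_-u$. Every other non-edge is covered by Theorem \ref{test}(b). By Lemma \ref{tails}(a) and Theorem \ref{test},
$$
E_\theta[Y_I+Y_{II}]\le p^{2-t_+^2/2+o(1)}+p^{1+\tau-t_-^2/2+o(1)}+O(p^{2-\beta^2/5}).
$$
By (\ref{tpm}), the first two terms are $p^{\Ex(\beta,1-\tau)+o(1)}$. Since $\gamma\le1<\beta^2/8$, we have $t_+<5\beta/8$ and $t_+^2/2<\beta^2/5$. So the third term is smaller. \epf

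For the zero-one loss we use a different construction. Again let $\tau<1$ and $L=\lceil d\log p\rceil$. Let $X^{(1)}$ consist of the first $p-L$ rows of $X$, and $X^{(2)}$ of the other $L+d-1$ rows. Let $F$ be an $L\times p$ matrix, determined by $X^{(1)}$, whose rows form a basis of the null space of $X^{(1)}$. Denote its columns by $f_1,\dots,f_p$. Put
$$
\tilde K=F^T(F\Sigma F^T)^{-1}F,\qquad \hat K=F^T\bigl(FX^{(2)T}X^{(2)}F^T\bigr)^{-1}F,
$$
$$
\tilde\rho^{i,j}=-\frac{\tilde K_{ij}}{(\tilde K_{ii}\tilde K_{jj})^{1/2}},\qquad
\tilde r^{i,j}=-\frac{\hat K_{ij}}{(\hat K_{ii}\hat K_{jj})^{1/2}} .
$$
The statistics $\tilde r^{i,j}$ are observable. The next lemma shows that they are as accurate as the usual partial correlations, although $X^{(1)}$ has been set aside to produce $F$.

\begin{lem}\label{sketch}
For each fixed $\varepsilon>0$, one has $\max_{i\ne j}|\tilde\rho^{i,j}-\rho^{i,j}|\le\varepsilon u$, except with negligible probability. Given $X^{(1)}$, the statistic $\tilde r^{i,j}$ has the law of $r$ in Lemma \ref{tails} with $\rho=\tilde\rho^{i,j}$.
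\end{lem}

\pf We have $\tilde K=K^{1/2}PK^{1/2}$, where $P$ is the projector onto the column space of $\Sigma^{1/2}F^T$. This space is the null space of the standard Gaussian matrix $X^{(1)}K^{1/2}$. It is therefore a uniformly distributed $L$-dimensional subspace of $\mathbb R^p$.

Let $v_i$ be the normalized columns of $K^{1/2}$. Then $-\rho^{i,j}$ is the cosine of the angle between $v_i$ and $v_j$, and $-\tilde\rho^{i,j}$ is the cosine of the angle between $Pv_i$ and $Pv_j$. By the Johnson--Lindenstrauss inequality \cite{DG}, for fixed $v$ and $0<y<1$ the ratio $p|Pv|^2/(L|v|^2)$ lies in $[1-y,1+y]$, except with probability $2e^{-cLy^2}$. Apply this to all $v_i$ and $v_i\pm v_j$, with $y=\varepsilon u/3$. Since $Lu^2\ge\log^2p$, the first claim follows by polarization.

Given $X^{(1)}$, the matrix $FX^{(2)T}X^{(2)}F^T$ has the law $\mathcal W_L(L+d-1,F\Sigma F^T)$. The vectors $f_i,f_j$ are almost surely linearly independent. By (F1), the inverse of the $\{i,j\}$ block of $\hat K$ is Wishart with $d+1$ degrees of freedom, and its scale matrix is the inverse of the $\{i,j\}$ block of $\tilde K$. The correlation coefficients of these two inverses are $\tilde r^{i,j}$ and $\tilde\rho^{i,j}$. \epf

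For a symmetric $L\times L$ matrix $Q$ consider the quadratic polynomials
$$
\pi_{ij}(Q)=(f_i^TQf_j)^2-\frac{\kappa^2}4(f_i^TQf_i)(f_j^TQf_j),\qquad i<j .
$$
Each $Q$ at which none of them vanishes defines the graph $\{(i,j):\pi_{ij}(Q)>0\}$. Let $\mathcal L$ be the set of all such graphs. It depends only on $X^{(1)}$.

By Warren's theorem \cite{War}, $N$ polynomials of degree at most two in $k\le N$ real variables have at most $(8eN/k)^k$ patterns of nonzero signs. Here $N=p(p-1)/2$ and $k=L(L+1)/2$. Hence
\begin{equation}\label{list}
\log_2|\mathcal L|\le O(L^2\log p)=p^{2\tau+o(1)} .
\end{equation}
On the event of Lemma \ref{sketch} with $\varepsilon<\beta/2$, the choice $Q=(F\Sigma F^T)^{-1}$ shows that $G(\theta)\in\mathcal L$.

Take $t_\pm$ from (\ref{tpm}) with $\gamma=2-2\tau$. The procedure $\delta^{01}$ examines the pairs in a fixed order. At the pair $(i,j)$ it considers the graphs in $\mathcal L$ which agree with all its previous decisions.
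\begin{itemize}
\item If at least half of these graphs contain $(i,j)$, the {\em forecast} is an edge. The edge is then included if and only if $|\tilde r^{i,j}|>t_-u$.
\item Otherwise the forecast is a non-edge. The edge is then included if and only if $|\tilde r^{i,j}|>t_+u$.
\end{itemize}
The forecast is that of the halving algorithm \cite{Lit}. Here it serves to choose the level of each individual test.

\begin{teo}\label{zo}
If $\tau<1$ and $\beta>2$, then
$$
\sup_{\theta\in\Omega_\kappa}P_\theta(\delta^{01}\ne G(\theta))\le p^{\Ex(\beta,2-2\tau)+o(1)} .
$$
\end{teo}

\pf Since $\beta>2$, we have $0<t_-<\beta/2$. Fix $0<\varepsilon<t_-$, and condition on an $X^{(1)}$ in the event of Lemma \ref{sketch}.

For each pair consider the forecast that is made when all previous decisions are correct. It depends only on $X^{(1)}$ and $G(\theta)$. Call the pair {\em exceptional} if this forecast is wrong. A correct decision at an exceptional pair removes at least half of the remaining graphs, and correct decisions never remove $G(\theta)$. So there are at most $\log_2|\mathcal L|$ exceptional pairs.

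Consider the first error of the procedure, and recall that $t_++t_-=\beta$. If the error occurs at an exceptional pair, then $|\tilde r^{i,j}-\rho^{i,j}|\ge t_-u$. If it occurs at any other pair, then $|\tilde r^{i,j}-\rho^{i,j}|\ge t_+u$. The set of exceptional pairs is fixed by the conditioning. By Lemmas \ref{sketch} and \ref{tails}(a) and by (\ref{list}), the conditional probability of an error is at most
$$
p^{2-(t_+-\varepsilon)^2/2+o(1)}+p^{2\tau-(t_--\varepsilon)^2/2+o(1)} .
$$
The procedure does not depend on $\varepsilon$. Letting $\varepsilon\to0$ and using (\ref{tpm}) completes the proof. \epf

We can now state the main theorem.

\begin{teo}\label{main}
Assume (\ref{regime}), and let $\Ex(\beta,\gamma)=2-\frac12(\beta/2+\gamma/\beta)^2$. Then
$$
\begin{array}{ll}
R_{unb}=p^{\Ex(\beta,0)+o(1)}&\mbox{for }\beta>0,\\[1mm]
R_{add}=p^{\Ex(\beta,1-\tau)+o(1)}&\mbox{for }\beta>2\sqrt2,\\[1mm]
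R_{01}=p^{\Ex(\beta,2-2\tau)+o(1)}&\mbox{for }\beta>2+2\sqrt\tau .
\end{array}
$$
The critical values of $\beta$ for these three risks are, respectively,
$$
4,\qquad 2+\sqrt{2+2\tau},\qquad 2+2\sqrt\tau .
$$
Above its critical value each risk tends to zero. Below it, $R_{unb}$ and $R_{add}$ tend to infinity and $R_{01}$ tends to one.
\end{teo}

\pf The first formula is Theorem \ref{unb}. The other lower bounds, and the limit $R_{01}\to1$, are Theorem \ref{lower}. For $\tau<1$ the upper bounds are Theorems \ref{add} and \ref{zo}. For $\tau=1$ they follow from $R_{01}\le R_{add}\le R_{unb}$.

On the stated ranges $\Ex(\beta,\gamma)$ is strictly decreasing in $\beta$, and it vanishes at $\beta=2+\sqrt{4-2\gamma}$. This gives the three critical values. The second of them exceeds $2\sqrt2$, and $R_{add}$ is nonincreasing in $\beta$. Hence $R_{add}\to\infty$ also for $\beta\le2\sqrt2$. \epf

\begin{cor}
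Let $p\to\infty$ and $\kappa\to0$, and put $\nu=\min(p,\kappa^{-2})$. Fix $0<\alpha<1$. The smallest $n>p$ for which the risk is at most $\alpha$ satisfies
$$
n-p=(2+o(1))\,\kappa^{-2}\bigl(\sqrt{\log p^2}+\sqrt{\log H}\bigr)^2,
$$
where $H=p^2$ for $R_{unb}$, $H=p\nu$ for $R_{add}$, and $H=\nu^2$ for $R_{01}$.
\end{cor}

\pf It is enough to consider subsequences along which $\log\nu/\log p$ tends to some $\tau$. For fixed $\beta$ put $d=\lceil\beta^2\kappa^{-2}\log p\rceil$. Then $u\to0$, $\kappa/u\to\beta$ and $\log\min(d,p)/\log p\to\tau$. The risks are nonincreasing in $\kappa$. So, by Theorem \ref{main}, each risk is eventually below $\alpha$ if $\beta$ exceeds its critical value, and eventually above $\alpha$ if $\beta$ is smaller. The risks are also nonincreasing in $n$, and the claim follows. \epf

\section{Concluding remarks}\label{s7}

Theorem \ref{main} shows when the optimality of $\delta^{ou}$ proved in \cite{KKKP} extends beyond unbiased procedures. If $n-p\ge p^{1-o(1)}$, no procedure improves on its boundary or, above the boundary, on its exponent, for either loss. Otherwise, for $\beta^2>8$,
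$$
R_{unb}/R_{add}=p^{(1-\tau)/2+(1-\tau)^2/(2\beta^2)+o(1)},
$$
so unbiasedness costs more than a factor $\sqrt{p/(n-p)}$. For $2+2\sqrt\tau<\beta<2+\sqrt{2+2\tau}$, the procedure $\delta^{01}$ recovers every graph with probability tending to one, while every procedure has an unbounded worst-case expected number of errors.

Several questions remain. Unlike the theorem of \cite{KKKP}, our results are asymptotic, and our procedures use the value of $\kappa$. For $\beta^2\le8$ we have shown that $R_{add}\to\infty$, but we have not determined its exponent. For fixed $\beta$ the procedure $\delta^{add}$ needs polynomially many arithmetic operations. The procedure $\delta^{01}$, as defined here, enumerates the list $\mathcal L$, and an efficient version of it would be of interest.

\end{document}
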